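\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hb}{\hat{\bm\beta}}
\newcommand{\hD}{\hat{\bm\Delta}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}

\begin{document}

\title{Exact Error Rates at Individual Quantiles for the Grouped-Quantile Lasso with Any Number of Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the grouped-quantile lasso, which fits $K$ linear conditional quantiles jointly and selects the same predictors for all of them. The existing error bound concerns the stacked coefficient vector and requires $K$ to be small relative to the sample size $n$. With $s$ active predictors out of $p$, write $r_0=\sqrt{s\log(ep/s)/n}$. We show that the stacked error has the minimax order $\sqrt K r_0$ for every $K$, and we determine how this error is divided among the quantiles. For equally spaced quantiles and a conditional density with bounded derivative, the largest error at a single quantile is at most of order $\min(\sqrt K r_0,\,r_0^{4/5})$. When $p\ge n^2$, no value of the tuning parameter does better in the worst case, so the exact rate on a fine grid is $(s\log p/n)^{2/5}$. In the location-scale model the rate improves to $r_0$. We also give a group penalty that selects predictors jointly and attains $r_0$ at all quantiles without the location-scale assumption.
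\end{abstract}

\section{Introduction}

Forecasts of the equity premium are often needed for the tails of the return distribution as well as for its center, and quantile regression is a natural way to produce them \citep{meligkotsidou}. With many candidate predictors, a separate lasso at each quantile gives a different model at each quantile. \citet{lisherwood} avoid this with the grouped-quantile lasso (gQ-Lasso), which applies the penalty of \citet{yuanlin} to the $K$ coefficients of each predictor. Their main theorem bounds the error of all $K$ coefficient vectors stacked together. With high probability,
\begin{equation}\label{old}
\|\hb-\bm\beta^*\|_2\lesssim\sqrt{\frac{Ks\log p}{n}}+\frac{K}{\sqrt n},
\end{equation}
as long as the right side is below a constant.

Two questions remain. The proviso limits $K$ to the order of $\min\{\sqrt n,\,n/(s\log p)\}$, so \eqref{old} does not cover fine grids. Also, a value-at-risk forecast or a prediction interval uses only one or two of the fitted quantiles. For a single quantile \eqref{old} gives the same bound as for all of them together, which is $\sqrt K$ times the usual lasso rate. We ask how much of this factor is really incurred. The question is of particular interest for the location-scale model that motivates the method,
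\begin{equation}\label{locScale}
y=\bm x^\top\bm\gamma^*+(\bm x^\top\bm\zeta^*)\epsilon,\qquad \bm x^\top\bm\zeta^*>0,\quad \epsilon\text{ independent of }\bm x .
\end{equation}

Earlier results that are uniform in the quantile use penalties that separate across quantiles. \citet{bc} obtain the rate $\sqrt{s\log(p\vee n)/n}$ for the quantile lasso over a continuum of levels, and \citet{zheng} study an adaptively weighted version. \citet{zouyuan}, \citet{sherwoodwang} and \citet{dai} tie a finite list of quantiles together through a sup-norm or a nonconvex penalty. \citet{kato}, and more recently \citet{kou} and \citet{lv}, group the predictors within one quantile regression. The replacement of $\log p$ by $\log(ep/s)$ is known for least squares \citep{blt} and for Lipschitz losses of a single linear predictor \citep{acl,dedieu}, and we borrow the idea from that literature. For several least squares regressions, \citet{lounici} prove that the group lasso is optimal in the stacked norm, while \citet{negahban} show that a block penalty can harm support recovery when the regressions are unbalanced. We are not aware of an earlier result that determines the error of a group penalty at individual quantiles as $K$ grows.

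Our contributions are as follows. First, we prove the minimax stacked bound $\sqrt{Ks\log(ep/s)/n}$ with no restriction on $K$, and without the third-moment and density-derivative conditions used for \eqref{old}. Second, we bound the error at each quantile from above and below, and we control it by a leverage score of that quantile. For equally spaced quantiles this gives the rate
\[
\min\left\{\left(\frac{Ks\log(ep/s)}{n}\right)^{1/2},\ \left(\frac{s\log(ep/s)}{n}\right)^{2/5}\right\}
\]
when the density has a bounded derivative, and the rate $\sqrt{s\log(ep/s)/n}$ under \eqref{locScale}. Third, we prove for $p\ge n^2$ that no tuning parameter improves the displayed rate. Thus the factor $\sqrt K$ is real until $K$ reaches the order $\{n/(s\log p)\}^{1/5}$, and further quantiles cost nothing. Finally, we remove the loss altogether by changing the group norm.

Section \ref{sec:model} sets up the model. Section \ref{sec:theory} presents the results for the gQ-Lasso, and Section \ref{sec:new} treats the modified penalty. All proofs are in the supplemental material that follows the references.

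\section{Model}\label{sec:model}

\subsection{Notation}
Bold letters denote vectors and matrices, $\|\cdot\|_q$ is the $L^q$-norm, and $\bm e_k$ is the $k$th coordinate vector of $\Real^K$. We write $\av u_k=K^{-1}\sum_{k=1}^Ku_k$ for an average over the quantiles. A number $D\ge1$, which sets the confidence level, is fixed throughout. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $D$ and on the constants in the conditions below, and never on $n$, $p$, $s$, $K$ or $\lambda$.

\subsection{The Model and the Estimator}
We observe independent copies $(y_i,\bm x_i)$, $i=1,\ldots,n$, of $(y,\bm x)$, where $\bm x=(1,x_1,\ldots,x_p)^\top$. At levels $\tau_1<\cdots<\tau_K$,
\[
y_i=\bm x_i^\top\bm\beta_k^*+\epsilon_i^k,\qquad P(\epsilon_i^k\le0\mid\bm x_i)=\tau_k .
\]
Linearity is not assumed at other levels. For $\bm\beta\in\Real^{K(p+1)}$, the block $\bm\beta_k\in\Real^{p+1}$ belongs to quantile $k$, and the block $\bm\beta^j=(\beta_{1j},\ldots,\beta_{Kj})^\top$ belongs to predictor $j$. Let $\rho_\tau(u)=u\{\tau-I(u<0)\}$ and $L_k(\bm b)=n^{-1}\sum_i\rho_{\tau_k}(y_i-\bm x_i^\top\bm b)$. The gQ-Lasso $\hb$ is any minimizer of
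\begin{equation}\label{obj}
\sum_{k=1}^KL_k(\bm\beta_k)+\lambda\sum_{j=1}^p\|\bm\beta^j\|_2 .
\end{equation}

\section{Theoretical Properties}\label{sec:theory}

Let $\cS\subseteq\{1,\ldots,p\}$ be a set of size $s\ge1$ that contains every predictor with $\bm\beta^{*j}\ne\bm0$, and let $\cS^c=\{1,\ldots,p\}\setminus\cS$. Define
\[
r_0=\sqrt{\frac{s\log(ep/s)}{n}},\qquad \lambda_0=\sqrt{\frac{K\log(ep/s)}{n}},\qquad r=\lambda\sqrt{\frac sK},
\]
so that $r/r_0=\lambda/\lambda_0$.

The usual cone argument controls only sums over the quantiles. It does not show that every block $\hb_k$ stays in the region where the expected check loss is quadratic, unless $K$ is small. We instead use the classical connection between the group lasso and weighted ridge regression \citep[see][]{bach}. The next lemma says that each $\hb_k$ solves a ridge-penalized quantile regression, with weights that are the same for every $k$.

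\begin{lemma}\label{lemRidge}
Let $\hat\cS=\{j\ge1:\hb^j\ne\bm0\}$. For every $k$ and every $\bm b\in\Real^{p+1}$ supported on $\hat\cS\cup\{0\}$,
\[
L_k(\hb_k)-L_k(\bm b)\le\sum_{j\in\hat\cS}\frac{\lambda}{\|\hb^j\|_2}\,\hat\beta_{kj}(b_j-\hat\beta_{kj}).
\]
\end{lemma}

The probabilistic results use the following conditions. The fourth is needed only for the exponent $2/5$.

\begin{condition}\label{cDens}
Given $\bm x$, the response has a density $f(\cdot\mid\bm x)\le\bar f$. There are $c_0,c_1>0$ such that $f(t\mid\bm x)\ge c_1$ for $\bm x^\top\bm\beta_1^*-c_0\le t\le\bm x^\top\bm\beta_K^*+c_0$.
\end{condition}

\begin{condition}\label{cBound}
There is $C_x\ge1$ such that $\|\bm x\|_\infty\le C_x$.
\end{condition}

\begin{condition}\label{cX}
There are $b_0,B_0>0$ such that $E|\bm x^\top\bm u|\ge b_0\|\bm u\|_2$ and $E(\bm x^\top\bm u)^2\le B_0\|\bm u\|_2^2$ for all $\bm u\in\Real^{p+1}$.
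\end{condition}

\begin{condition}\label{cSmooth}
The density is differentiable, with $|f'(t\mid\bm x)|\le c_2$.
\end{condition}

\citet{lisherwood} also use Conditions \ref{cBound} and \ref{cSmooth}, and the latter implies $f\le\sqrt{c_2}$. They state the lower bound on the density for the whole real line, which no density can satisfy, and Condition \ref{cDens} confines it to the modeled range. Their eigenvalue and third-moment conditions are applied to the blocks $\bm\Delta_k$ of vectors in a cone. For $K\ge2$ every vector is such a block, because a large intercept can be placed in another block. Those conditions therefore imply Condition \ref{cX}, by the inequality $(EZ^2)^2\le E|Z|\,E|Z|^3$.

Two quantities describe the error at quantile $k$. The first measures the part of the true slopes that the ridge weights remove,
\[
\hat\omega_k^2=\sum_{j=1}^p\left(\frac{\lambda\,\beta^*_{kj}}{\lambda+\|\hb^j\|_2}\right)^2 .
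\]
The second is not random. Let $\bm B$ be the $p\times K$ matrix whose $k$th column holds the true slopes at quantile $k$, and let $h_k\in[0,1]$ be the $k$th diagonal entry of
\[
\bm H=\bm B^\top\bm B\,(\bm B^\top\bm B+\lambda^2s\,\bm I_K)^{-1}.
\]
This is a ridge leverage score in the sense of \citet{alaoui}. It is small when the slopes at quantile $k$ are close to a combination, with small weights, of the slopes at many quantiles.

\begin{theorem}\label{thmMain}
Assume Conditions \ref{cDens}--\ref{cX}, and let $K\ge1$ be arbitrary. With probability at least $1-(ep)^{-D}$, the following hold for every $\lambda\ge C_x\lambda_0$ such that $r\le c$, every minimizer of \eqref{obj}, and every $k$:
\begin{gather}
\|\hb-\bm\beta^*\|_2\le C\lambda\sqrt s,\qquad \sum_{j=0}^p\|\hb^j-\bm\beta^{*j}\|_2\le C\lambda s,\label{stack}\\
C^{-1}\hat\omega_k-r\ \le\ \|\hb_k-\bm\beta_k^*\|_2\ \le\ C(\hat\omega_k+r),\label{two}\\
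\|\hb_k-\bm\beta_k^*\|_2\le Cr\sqrt{1+Kh_k}.\label{lev}
\end{gather}
\end{theorem}

The tuning parameter of \citet{lisherwood} exceeds $C_x\lambda_0$ whenever their probability bound is positive. So, up to constants, \eqref{stack} contains \eqref{old}, drops its second term, and weakens its proviso to $s\log p\le cn$. If the density is bounded below only within $c_0$ of each of the $K$ quantiles, the theorem still holds in their range $\lambda\sqrt s\le c$, as we note at the end of its proof.

For $\lambda=C_x\lambda_0$ the stacked error is of order $\sqrt Kr_0$, and the only requirement is $r_0\le c$. This order is minimax. In a location model with normal errors all quantiles have the same slopes, and averaging any $K$ estimates of them gives an estimator for sparse linear regression. The lower bound of order $r_0$ for that problem \citep{raskutti,blt} then gives $\sqrt Kr_0$ for the stacked error and $r_0$ for a single quantile. If $s$ is unknown, one can take $\lambda=C_x\sqrt{K\log(ep)/n}$, which replaces $\log(ep/s)$ by $\log(ep)$.

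Bounding the leverage gives rates that hold at all quantiles at once.

\begin{corollary}\label{cor}
Suppose the levels are equally spaced. Under the assumptions and on the event of Theorem \ref{thmMain},
\[
\max_{k}\|\hb_k-\bm\beta_k^*\|_2\le C\times
\begin{cases}
\min(\sqrt Kr,\ r^{2/3})&\text{with no further assumption},\\
\min(\sqrt Kr,\ r^{4/5})&\text{under Condition \ref{cSmooth}},\\
r&\text{under the location-scale model \eqref{locScale}}.
\end{cases}
\]
\end{corollary}

The exponent $4/5$ comes from effects that are confined to a narrow band of quantiles. Condition \ref{cSmooth} allows such an effect to have height $\eta^2$ on a band of width $\eta$. The penalty responds to its root mean square over the quantiles, which is of order $\eta^{5/2}$, and removes a fixed fraction of the effect when this is of order $r$. The height is then $r^{4/5}$. The next theorem shows that the first two rates are exact, and that a different penalty level does not help.

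\begin{theorem}\label{thmLower}
Let $K\ge2$ levels be equally spaced from $0.1$ to $0.9$, and let $\alpha\in\{1,2\}$. There is an absolute constant $c>0$ for which the following holds when $r_0\le c$ and $p\ge n^2$. For every $\lambda>0$ there is a distribution with at most $s$ active predictors under which, with probability at least $1/2$, every minimizer of \eqref{obj} satisfies
\[
\max_k\|\hb_k-\bm\beta_k^*\|_2\ge c\min\left(\sqrt Kr_0,\ r_0^{2\alpha/(2\alpha+1)}\right).
\]
The distribution satisfies Conditions \ref{cDens}--\ref{cX}, and Condition \ref{cSmooth} if $\alpha=2$, with absolute constants. The assumption $p\ge n^2$ is not needed for $\lambda\ge\lambda_0$.
\end{theorem}

\section{A Modified Group Penalty}\label{sec:new}

The loss in Theorem \ref{thmLower} arises because the derivative of the penalty can be as large as $\lambda$ at one quantile, while the noise at that quantile is only of order $\lambda/\sqrt K$. A group norm with smaller partial derivatives avoids it. The root mean square of $\bm a\in\Real^K$ is the solution $\sigma$ of $\av(a_k/\sigma)^2=1$. We replace the square by $\Psi(t)=\sqrt{1+t^2}$. For $\bm a\ne\bm0$, let $\|\bm a\|_\Psi$ be the solution $\sigma>0$ of
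\[
\av\Psi(a_k/\sigma)=\sqrt2,
\]
and put $\|\bm0\|_\Psi=0$. This is an Orlicz norm. Consider the convex objective
\begin{equation}\label{obj2}
\sum_{k=1}^KL_k(\bm\beta_k)+\lambda\sqrt K\sum_{j=1}^p\|\bm\beta^j\|_\Psi .
\end{equation}
The penalties in \eqref{obj} and \eqref{obj2} agree for a predictor whose effect is constant across quantiles. Like the Euclidean norm, $\|\cdot\|_\Psi$ is smooth except at the origin. It therefore removes whole predictors and has no kink that would remove a predictor at only some of the quantiles.

\begin{theorem}\label{thmNew}
Assume Conditions \ref{cDens}--\ref{cX}, and let the number and spacing of the levels be arbitrary. With probability at least $1-(ep)^{-D}$, for every $\lambda\ge C\lambda_0$ such that $r\le c$, every minimizer $\hb$ of \eqref{obj2} satisfies
\[
\max_k\|\hb_k-\bm\beta_k^*\|_2\le Cr .
\]
\end{theorem}

With $\lambda$ of order $\lambda_0$, this is the minimax rate $\sqrt{s\log(ep/s)/n}$ at all quantiles simultaneously. For models with a common set of $s$ predictors, it adds joint selection to the uniform guarantee of \citet{bc} and sharpens their factor $\log(p\vee n)$.

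\section{Conclusion}

The gQ-Lasso is rate optimal on average over any number of quantiles, and it is rate optimal at each of a set of equally spaced quantiles in the location-scale model. Without that structure its worst-case error at a single quantile grows like $\sqrt K$ and then levels off at $(s\log p/n)^{2/5}$. The loss is caused by the Euclidean group norm, and joint selection is possible without it.

Our results concern exact minimizers, independent observations and bounded predictors, and we have not tracked the constants $c$ and $C$. The upper bounds allow a data-dependent $\lambda$ within the stated range, while Theorem \ref{thmLower} treats nonrandom $\lambda$. A fast algorithm for \eqref{obj2}, and a comparison of the two penalties on return data, remain to be developed.

\begin{thebibliography}{99}\small
\bibitem[Alaoui and Mahoney(2015)]{alaoui} Alaoui, A. E. and Mahoney, M. W. (2015). Fast randomized kernel ridge regression with statistical guarantees. \emph{Adv. Neural Inf. Process. Syst.}, 28.
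\bibitem[Alquier et~al.(2019)]{acl} Alquier, P., Cottet, V., and Lecu\'e, G. (2019). Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. \emph{Ann. Statist.}, 47:2117--2144.
\bibitem[Bach(2008)]{bach} Bach, F. (2008). Consistency of the group lasso and multiple kernel learning. \emph{J. Mach. Learn. Res.}, 9:1179--1225.
\bibitem[Bellec et~al.(2018)]{blt} Bellec, P. C., Lecu\'e, G., and Tsybakov, A. B. (2018). Slope meets Lasso: improved oracle bounds and optimality. \emph{Ann. Statist.}, 46:3603--3642.
\bibitem[Belloni and Chernozhukov(2011)]{bc} Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. \emph{Ann. Statist.}, 39:82--130.
\bibitem[Bousquet(2002)]{bousquet} Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math.}, 334:495--500.
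\bibitem[Dai et~al.(2020)]{dai} Dai, G., M\"uller, U. U., and Carroll, R. J. (2020). Data integration in high dimension with multiple quantiles. arXiv:2006.16357.
\bibitem[Dedieu(2019)]{dedieu} Dedieu, A. (2019). Improved error rates for sparse (group) learning with Lipschitz loss functions. arXiv:1910.08880.
\bibitem[Kato(2011)]{kato} Kato, K. (2011). Group Lasso for high dimensional sparse quantile regression models. arXiv:1103.1458.
\bibitem[Knight(1998)]{knight} Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Ann. Statist.}, 26:755--770.
\bibitem[Kou et~al.(2026)]{kou} Kou, H., Gu, Y., Lian, Y., Zhang, R., and Fan, J. (2026). Adaptive sparse group lasso penalized quantile regression via dual ADMM. arXiv:2604.12694.
\bibitem[Ledoux and Talagrand(1991)]{lt} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
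\bibitem[Li and Sherwood(2025)]{lisherwood} Li, S. and Sherwood, B. (2025). Quantile predictions for equity premium using penalized quantile regression with consistent variable selection across multiple quantiles. arXiv:2505.16019.
\bibitem[Litvak et~al.(2005)]{litvak} Litvak, A. E., Pajor, A., Rudelson, M., and Tomczak-Jaegermann, N. (2005). Smallest singular value of random matrices and geometry of random polytopes. \emph{Adv. Math.}, 195:491--523.
\bibitem[Lounici et~al.(2011)]{lounici} Lounici, K., Pontil, M., van de Geer, S., and Tsybakov, A. B. (2011). Oracle inequalities and optimal inference under group sparsity. \emph{Ann. Statist.}, 39:2164--2204.
\bibitem[Lv and Wang(2026)]{lv} Lv, J. and Wang, A. (2026). Sparse-group convoluted smoothed quantile regression in high dimension. arXiv:2610.18232.
\bibitem[Meligkotsidou et~al.(2014)]{meligkotsidou} Meligkotsidou, L., Panopoulou, E., Vrontos, I. D., and Vrontos, S. D. (2014). A quantile regression approach to equity premium prediction. \emph{J. Forecast.}, 33:558--576.
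\bibitem[Negahban and Wainwright(2011)]{negahban} Negahban, S. N. and Wainwright, M. J. (2011). Simultaneous support recovery in high dimensions: benefits and perils of block $\ell_1/\ell_\infty$-regularization. \emph{IEEE Trans. Inform. Theory}, 57:3841--3863.
\bibitem[Raskutti et~al.(2011)]{raskutti} Raskutti, G., Wainwright, M. J., and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory}, 57:6976--6994.
\bibitem[Sherwood and Wang(2016)]{sherwoodwang} Sherwood, B. and Wang, L. (2016). Partially linear additive quantile regression in ultra-high dimension. \emph{Ann. Statist.}, 44:288--317.
\bibitem[Yuan and Lin(2006)]{yuanlin} Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables. \emph{J. R. Stat. Soc. B}, 68:49--67.
\bibitem[Zheng et~al.(2015)]{zheng} Zheng, Q., Peng, L., and He, X. (2015). Globally adaptive quantile regression with ultra-high dimensional data. \emph{Ann. Statist.}, 43:2225--2258.
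\bibitem[Zou and Yuan(2008)]{zouyuan} Zou, H. and Yuan, M. (2008). Regularized simultaneous model selection in multiple quantiles regression. \emph{Comput. Statist. Data Anal.}, 52:5296--5304.
\end{thebibliography}

\clearpage
\appendix
\begin{center}{\Large\bf Supplemental Material}\end{center}

\section{Proofs}

\subsection{Proof of Lemma \ref{lemRidge}}
\begin{proof}
Replace $\hb_k$ by $\hb_k+t(\bm b-\hb_k)$, $0<t<1$, and keep the other blocks. By convexity the loss increases by at most $t\{L_k(\bm b)-L_k(\hb_k)\}$. Only the intercept and the groups in $\hat\cS$ move, so the penalty is differentiable at $t=0$, and its derivative is the right side of the claimed inequality. The objective cannot decrease. Divide by $t$ and let $t\downarrow0$.
\end{proof}

\subsection{Proving Theorem \ref{thmMain}}

\subsubsection{Definitions}
Put $\mu=\lambda/\sqrt K$ and $\mu_0=\lambda_0/\sqrt K$, so that $r=\mu\sqrt s$ and $r_0=\mu_0\sqrt s$. For $\bm\delta\in\Real^{p+1}$ and $t\ge0$ define
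\begin{align*}
N(\bm\delta)&=\|\bm\delta\|_2+\|\bm\delta\|_1/\sqrt s, & \phi(t)&=\min(t^2,t),\\
M_k(\bm\delta)&=L_k(\bm\beta_k^*+\bm\delta)-L_k(\bm\beta_k^*), & \bm v_k&=\frac1n\sum_{i=1}^n\{\tau_k-I(\epsilon_i^k\le0)\}\bm x_i,
\end{align*}
and $\bm v^j=(v_{1j},\ldots,v_{Kj})^\top$. The identity of \citet{knight} gives $M_k(\bm\delta)=-\bm v_k^\top\bm\delta+R_k(\bm\delta)$, where
\[
R_k(\bm\delta)=\frac1n\sum_{i=1}^n\varphi_{ik}(\bm x_i^\top\bm\delta),\qquad \varphi_{ik}(u)=\int_0^u\{I(\epsilon_i^k\le t)-I(\epsilon_i^k\le0)\}\,dt .
\]
Each $\varphi_{ik}$ is nonnegative, convex, 1-Lipschitz and zero at zero. Write $\mathcal E_k(\bm\delta)=ER_k(\bm\delta)$.

The constant in an assumption $r\le c$ or $r_0\le c$ is always chosen last. Since $n\ge r_0^{-2}$, we may take $n$ larger than any given constant. The function $s\log(ep/s)$ increases on $[1,p]$, and $s\le n$, so
\begin{equation}\label{logs}
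\frac1n\le\frac{\log(ep)}n\le r_0^2,\qquad \frac{\log(enp)}{n}\le\mu_0\left(\mu_0+\frac{2\log n}{\sqrt n}\right).
\end{equation}
The last factor is as small as we wish when $r_0\le c$. By considering $t\le1$ and $t>1$ separately, we also have
\begin{equation}\label{elem}
\gamma t\le\kappa\phi(t)+\gamma^2/\kappa\qquad\text{for }t\ge0,\ \kappa>0\text{ and }0\le\gamma\le\kappa .
\end{equation}

We use the following form of the inequality of \citet{bousquet}. Let $W=\sup_g|n^{-1}\sum_ig(y_i,\bm x_i)-Eg|$, over a separable class with $|g|\le U$ and $Eg^2\le\sigma^2$. For $t>0$ and $\varepsilon\in(0,1]$, with probability at least $1-e^{-t}$,
\begin{equation}\label{bous}
W\le(1+\varepsilon)EW+\sigma\sqrt{2t/n}+3Ut/(\varepsilon n).
\end{equation}

\subsubsection{Lemmas used in the proof}

\begin{lemma}\label{lemPop}
Under Conditions \ref{cDens} and \ref{cX}, $c\,\phi(\|\bm\delta\|_2)\le\mathcal E_k(\bm\delta)\le C\|\bm\delta\|_2^2$. Moreover $|\bm x^\top(\bm\beta_k^*-\bm\beta_l^*)|\le|\tau_k-\tau_l|/c_1$ almost surely, and $\|\bm\beta_k^*-\bm\beta_l^*\|_2\le\Omega:=1/(b_0c_1)$.
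\end{lemma}
\begin{proof}
Given $\bm x_i$, the mean of $\varphi_{ik}(u)$ lies between $c_1G(|u|)$ and $\bar fu^2/2$, where $G(u)=\int_0^u\min(t,c_0)\,dt$ is convex and increasing. This gives the upper bound, and Jensen's inequality gives $\mathcal E_k(\bm\delta)\ge c_1G(b_0\|\bm\delta\|_2)\ge c\,\phi(\|\bm\delta\|_2)$. The second claim holds because the density is at least $c_1$ between the two quantiles. Taking expectations in it and using Condition \ref{cX} gives the third.
\end{proof}

\begin{lemma}\label{lemTail}
Let $Z_0,\ldots,Z_p\ge0$ satisfy $P(Z_j>t)\le2\exp(-nt^2/\varsigma^2)$ for all $t>0$. Then
\[
\sum_{j=0}^pE(Z_j-\varsigma\mu_0)_+^2\le\frac{2\varsigma^2s}{n},\qquad E\sup_{N(\bm\delta)\le1}\sum_{j=0}^p|\delta_j|Z_j\le3\varsigma r_0 .
\]
\end{lemma}
\begin{proof}
Each term of the first sum is at most $e^{-n\mu_0^2}\int_0^\infty4u\,e^{-nu^2/\varsigma^2}du=2\varsigma^2s/(enp)$. For the second claim use $\sum_j|\delta_j|Z_j\le\varsigma\mu_0\|\bm\delta\|_1+\|\bm\delta\|_2\{\sum_j(Z_j-\varsigma\mu_0)_+^2\}^{1/2}$.
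\end{proof}

The next lemma contains all the probability needed for the upper bounds. Its use of the pivotal score and of contraction follows \citet{bc}. We treat the score and the remainder separately, so that no factor $\log K$ or $\log n$ appears.

\begin{lemma}\label{lemEmp}
Assume Conditions \ref{cDens}--\ref{cX} and $r_0\le c$. There are constants $c_*>0$ and $C_*\ge1$ such that, with probability at least $1-(ep)^{-D}$, for all $k$ and $\bm\delta$:
\begin{enumerate}
\item[(a)] $|\bm v_k^\top\bm\delta|\le C_*r_0N(\bm\delta)$;
\item[(b)] $R_k(\bm\delta)\ge c_*\phi(\|\bm\delta\|_2)-C_*r_0\{N(\bm\delta)+r_0\}$;
\item[(c)] $R_k(\bm\delta)\le C_*\|\bm\delta\|_2^2+C_*r_0\{N(\bm\delta)+r_0\}$ if $N(\bm\delta)\le n$;
\item[(d)] at most $C_*s$ predictors have $\|\bm v^j\|_2>0.9\,C_x\lambda_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Part (a).} Let $U_i=F(y_i\mid\bm x_i)$, where $F$ is the conditional distribution function. Then $I(\epsilon_i^k\le0)=I(U_i\le\tau_k)$. For independent random signs $\xi_i$ put
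\[
Z_j=\max_k\Big|\frac1n\sum_i\xi_ix_{ij}\{\tau_k-I(U_i\le\tau_k)\}\Big| .
\]
Condition on the data and order the observations by $U_i$. Then $nZ_j$ is at most twice the largest absolute partial sum of the $\xi_ix_{ij}$. By Hoeffding's maximal inequality, Lemma \ref{lemTail} applies with $\varsigma=\sqrt8C_x$. By symmetrization, $W=\max_k\sup_{N(\bm\delta)\le1}|\bm v_k^\top\bm\delta|$ has mean at most $Cr_0$. Apply \eqref{bous} with $\varepsilon=1$, $\sigma^2=B_0$, $U=C_x\sqrt s$ and $t=(D+2)\log(ep)$. By \eqref{logs}, $W\le Cr_0$.

\emph{Parts (b) and (c).} Choose a set $\mathcal K$ of at most $n$ indices such that every $\tau_k$ is within $1/n$ of some $\tau_l$ with $l\in\mathcal K$. Fix $l\in\mathcal K$ and $u,w\in\{2^i/n:i\ge0\}$. Consider the functions $\varphi_{il}(\bm x_i^\top\bm\delta)$ with $N(\bm\delta)\le u$ and $\mathcal E_l(\bm\delta)\le w$. They take values in $[0,U]$ with $U=C_x\sqrt s\,u$, so their second moments are at most $Uw$. Symmetrization, the contraction inequality \citep[Theorem 4.12]{lt} and Lemma \ref{lemTail} give, for the supremum over this class,
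\[
E\sup|R_l-\mathcal E_l|\le4E\sup_{N(\bm\delta)\le u}\Big|\frac1n\sum_i\xi_i\bm x_i^\top\bm\delta\Big|\le Cr_0u .
\]
Apply \eqref{bous} with $\varepsilon=1$ and $t=(D+3)\log(enp)$. We have $\sqrt{2Uwt/n}\le w/4+2Ut/n$, and $Ut/n\le Cr_0u$ by \eqref{logs}. Hence $\sup|R_l-\mathcal E_l|\le w/4+Cr_0u$.

At most $n^3$ triples $(l,u,w)$ are needed to cover all $\bm\delta$ with $N(\bm\delta)\le n$, and we take a union bound over them. For a given $\bm\delta$ we can choose $u\le2N(\bm\delta)+1/n$ and $w\le2\mathcal E_l(\bm\delta)+1/n$. Thus
\[
|R_l(\bm\delta)-\mathcal E_l(\bm\delta)|\le\tfrac12\mathcal E_l(\bm\delta)+Cr_0\{N(\bm\delta)+r_0\}.
\]
With Lemma \ref{lemPop} this proves (b) and (c) for $l\in\mathcal K$ and $N(\bm\delta)\le n$.

If $|\tau_k-\tau_l|\le1/n$, then $|\epsilon_i^k-\epsilon_i^l|\le1/(c_1n)$, and therefore $|M_k(\bm\delta)-M_l(\bm\delta)|\le(2/c_1+C_x\|\bm\delta\|_1)/n$. By (a), $|R_k(\bm\delta)-R_l(\bm\delta)|\le Cr_0\{N(\bm\delta)+r_0\}$, so both bounds extend to every $k$. If $N(\bm\delta)>n$, put $\theta=n/N(\bm\delta)$. Convexity and $\phi(t)\ge t-1$ give
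\[
R_k(\bm\delta)\ge\theta^{-1}R_k(\theta\bm\delta)\ge c\|\bm\delta\|_2-Cr_0N(\bm\delta)-CN(\bm\delta)/n,
\]
which proves (b) for these $\bm\delta$ too.

\emph{Part (d).} Given the predictors, Hoeffding's lemma shows that $v_{kj}$ is sub-Gaussian with variance proxy $C_x^2/(4n)$. With $\varsigma=\sqrt{2/3}\,C_x$ this yields $E\exp(nv_{kj}^2/\varsigma^2)\le(1-3/4)^{-1/2}=2$. By Jensen's inequality the same bound holds with $v_{kj}$ replaced by $Z_j=\|\bm v^j\|_2/\sqrt K$, so Lemma \ref{lemTail} applies to these variables.

Let $m=C_1s$ for a large integer $C_1$. If $m>p$ there is nothing to prove. Otherwise let $W$ be the root mean square of the $m$ largest of $Z_1,\ldots,Z_p$. Lemma \ref{lemTail} gives $EW\le\varsigma\mu_0(1+\sqrt{2/C_1})$. Also, $W$ is the supremum of the sample means of the centered functions
\[
m^{-1/2}\av\big[\{\tau_k-I(\epsilon^k\le0)\}\bm x^\top\bm u_k\big],
\]
where the $\bm u_k$ are supported on a common set of $m$ predictors and $\av\|\bm u_k\|_2^2\le1$. For this class $U=C_x$ and $\sigma^2=B_0/m$. Take $\varepsilon=0.01$ and $t=(D+2)\log(ep)$ in \eqref{bous}. Since $1.01\sqrt{2/3}<0.83$, \eqref{logs} gives $W\le0.9\,C_x\mu_0$ when $C_1$ is large and $r_0$ is small. So fewer than $m$ of the $Z_j$ exceed this value.

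Each of the three exceptional events has probability at most $e^{-2}(ep)^{-D}$.
\end{proof}

For any $\hb\in\Real^{K(p+1)}$, whether or not it minimizes \eqref{obj}, write
\[
\hD_k=\hb_k-\bm\beta_k^*,\quad d_k=\|\hD_k\|_2,\quad m_k=\sum_{j\in\cS^c}|\hat\beta_{kj}|,\quad a_j=\frac{\|\hb^j\|_2}{\sqrt K},\quad A=\sum_{j\in\cS^c}a_j,
\]
and let $a_j^*=\|\bm\beta^{*j}\|_2/\sqrt K$. Then $\av m_k\le A$ and $N(\hD_k)\le3d_k+m_k/\sqrt s$. On the event of Lemma \ref{lemEmp}, parts (a)--(c) and \eqref{elem} give
\begin{align}
M_k(\hD_k)&\ge\tfrac12c_*\phi(d_k)-C(\mu_0m_k+r_0^2),\label{low}\\
M_k(\bm\delta)&\le C\{\|\bm\delta\|_2^2+r_0N(\bm\delta)+r_0^2\}\qquad\text{if }N(\bm\delta)\le n.\label{up}
\end{align}
For $\bm\delta$ supported on $\cS$ we have $N(\bm\delta)\le2\|\bm\delta\|_2$, and the middle term of \eqref{up} can be dropped.

\subsubsection{Proof of Theorem \ref{thmMain}}
\begin{proof}
We work on the event of Lemma \ref{lemEmp}, which does not involve $\lambda$. Note that $\mu\ge\mu_0$ and $r\ge r_0$. Fix the constants $\kappa=c_*/(40C_*)$ and $T=\max(1,2\Omega/\kappa)$.

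\medskip\noindent\emph{Step 1: a truncated average bound.} We show that
\begin{equation}\label{step1}
\av\phi(d_k)+\mu A\le Cr^2 .
\end{equation}
Because $R_k\ge0$, we have $R_k\ge R_k/(20C_*)$, and Lemma \ref{lemEmp}(b) gives
\[
\av R_k(\hD_k)\ge2\kappa\av\phi(d_k)-r\av d_k-0.05\mu A-r^2 .
\]
The intercept, the predictors in $\cS$ and the predictors counted in Lemma \ref{lemEmp}(d) make up at most $Cs$ coordinates. We apply Lemma \ref{lemEmp}(a) on these coordinates, and the Cauchy--Schwarz inequality to each remaining group. This gives $\av\bm v_k^\top\hD_k\le Cr\av d_k+0.9\mu A$. Hence
\begin{equation}\label{avlow}
\av M_k(\hD_k)\ge2\kappa\av\phi(d_k)-Cr\av d_k-0.95\mu A-r^2 .
\end{equation}

Let $J=\{j\in\cS:a_j^*>T\mu\}$. Obtain $\bar{\bm\beta}$ from $\bm\beta^*$ by setting the groups in $\cS\setminus J$ to zero, and put $\bar{\bm\Delta}_k=\bar{\bm\beta}_k-\bm\beta_k^*$. Define $g_{kj}=\beta_{kj}^*/a_j^*$ for $j\in J$, and $g_{kj}=0$ otherwise. Then
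\[
\av\|\bar{\bm\Delta}_k\|_2^2\le T^2r^2,\qquad \av\mu^2\|\bm g_k\|_2^2\le r^2 .
\]
By Lemma \ref{lemPop}, $\|\bar{\bm\Delta}_k-\bar{\bm\Delta}_l\|_2\le\Omega$ and $\mu\|\bm g_k-\bm g_l\|_2\le\Omega/T$ for all $k,l$. Comparing with an index $l$ at which the norm is smallest, we get for every $k$
\begin{equation}\label{apriori}
\|\bar{\bm\Delta}_k\|_2\le Tr+\Omega,\qquad \mu\|\bm g_k\|_2\le r+\kappa/2 .
\end{equation}
In particular \eqref{up} applies, and $\av M_k(\bar{\bm\Delta}_k)\le Cr^2$. For $j\in J$, the Cauchy--Schwarz inequality gives $a_j\ge\av g_{kj}\hat\beta_{kj}=a_j^*+\av g_{kj}\hat\Delta_{kj}$. Comparing the objective at $\hb$ and at $\bar{\bm\beta}$, and dividing by $K$, we obtain
\[
\av M_k(\hD_k)+\mu A\le Cr^2+\av\big(\mu\|\bm g_k\|_2\,d_k\big).
\]
Together with \eqref{avlow} this yields
\[
2\kappa\av\phi(d_k)+0.05\mu A\le Cr^2+\av(\gamma_kd_k),\qquad \gamma_k=\mu\|\bm g_k\|_2+Cr .
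\]
Here $\gamma_k\le\kappa$ by \eqref{apriori}, and $\av\gamma_k^2\le Cr^2$. So \eqref{elem} proves \eqref{step1}.

\medskip\noindent\emph{Step 2: the upper bound at each quantile.} Put $\pi_j=T\mu/(T\mu+a_j)\in(0,1]$. Define vectors supported on $\cS$ by
\[
z_{kj}=\pi_j\beta_{kj}^*,\qquad w_{kj}=\pi_j\hat\beta_{kj},\qquad j\in\cS .
\]
Then $\hat\omega_k\le\|\bm z_k\|_2\le T\hat\omega_k$, and
\begin{equation}\label{zw}
\|\bm z_k-\bm w_k\|_2\le d_k,\qquad \av\|\bm w_k\|_2^2=\sum_{j\in\cS}\pi_j^2a_j^2\le T^2r^2 .
\end{equation}
By \eqref{step1} and \eqref{zw}, some $l$ has $\phi(d_l)+\|\bm w_l\|_2^2\le Cr^2<1$, and hence $\|\bm z_l\|_2\le Cr$. The weights $\pi_j$ do not depend on the quantile, so $\|\bm z_k-\bm z_l\|_2\le\Omega$. Therefore, for every $k$,
\begin{equation}\label{zsmall}
\|\bm z_k\|_2\le Cr+\Omega\le\kappa T .
\end{equation}

Fix $k$ and let $\bm b=\bm\beta_k^*-\bm z_k$. If $a_j=0$ then $b_j=0$, so Lemma \ref{lemRidge} applies. Put $\bm u=\hb_k-\bm b=\hD_k+\bm z_k$ and $Q=\sum_{j\in\hat\cS}\mu u_j^2/a_j$. For $j\in\hat\cS$ we have $\lambda/\|\hb^j\|_2=\mu/a_j$ and $\mu b_j/a_j=z_{kj}/T$. The lemma therefore reads
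\[
M_k(\hD_k)-M_k(-\bm z_k)\le-Q-T^{-1}\bm z_k^\top\bm u\le-Q+T^{-1}\|\bm z_k\|_2\,d_k .
\]
On $\cS^c$ we have $u_j=\hat\beta_{kj}$, so the Cauchy--Schwarz inequality and \eqref{step1} give
\begin{equation}\label{mk}
\mu m_k\le\sqrt{\mu A}\,\sqrt Q\le Cr\sqrt Q .
\end{equation}
Inserting \eqref{low}, \eqref{up} and \eqref{mk}, we find
\[
\tfrac12c_*\phi(d_k)+Q\le C(r^2+\|\bm z_k\|_2^2)+Cr\sqrt Q+T^{-1}\|\bm z_k\|_2\,d_k .
\]
By \eqref{zsmall} we may apply \eqref{elem} to the last term. Since $\kappa\le c_*/4$, it follows that
\[
\phi(d_k)+Q\le C(r+\|\bm z_k\|_2)^2 .
\]
The right side is bounded by a constant. Hence $d_k\le C$, and $d_k^2\le C\phi(d_k)$ for every $k$. Using \eqref{mk} again,
\begin{equation}\label{step2}
d_k\le N(\hD_k)\le3d_k+\mu m_k/r\le C(r+\|\bm z_k\|_2).
\end{equation}
This is the upper bound in \eqref{two}. Moreover, \eqref{step1} now gives $\av d_k^2\le Cr^2$ and $A\le C\mu s$. These imply \eqref{stack}, because $Kr^2=\lambda^2s$ and $\sum_j\|\hb^j-\bm\beta^{*j}\|_2\le\sqrt{s+1}\,\|\hb-\bm\beta^*\|_2+\sqrt KA$.

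\medskip\noindent\emph{Step 3: the lower bound at each quantile.} Apply Lemma \ref{lemRidge} with $\bm b=\hb_k-\theta\bm w_k$, where $0<\theta\le1$. Since $\mu/a_j\ge\pi_j/T$,
\[
\theta\|\bm w_k\|_2^2/T\le M_k(\hD_k-\theta\bm w_k)-M_k(\hD_k).
\]
By \eqref{zw}, \eqref{zsmall} and \eqref{step2}, both $N(\hD_k)$ and $N(\hD_k-\theta\bm w_k)$ are at most $C(r+d_k+\|\bm w_k\|_2)$, which is bounded by a constant. So \eqref{up} applies to the first term. For the second, $-M_k(\hD_k)\le\bm v_k^\top\hD_k\le CrN(\hD_k)$. Thus, with $C$ independent of $\theta$,
\[
\theta\|\bm w_k\|_2^2/T\le C\{d_k^2+\theta^2\|\bm w_k\|_2^2+r(r+d_k+\|\bm w_k\|_2)\}.
\]
Taking $\theta=\min\{1,1/(2CT)\}$ gives $\|\bm w_k\|_2\le C(d_k+r)$. Hence $\hat\omega_k\le\|\bm z_k\|_2\le C(d_k+r)$, which completes \eqref{two}.

\medskip\noindent\emph{Step 4: leverage.} Put $\nu=\lambda^2s=Kr^2$. Solving a ridge least squares problem, whose minimizer is $\bm t=\bm H\bm e_k$, shows that
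\begin{equation}\label{var}
\nu h_k=\min_{\bm t\in\Real^K}\left\{\nu\|\bm t\|_2^2+\|\bm B(\bm e_k-\bm t)\|_2^2\right\}.
\end{equation}
Let $\bm\Pi=\operatorname{diag}(\pi_1,\ldots,\pi_p)$. The columns of $\bm\Pi\bm B$ are the vectors $\bm z_k$ without their zero intercepts. By \eqref{zw} and Step 2, $\sum_k\|\bm z_k\|_2^2\le C\nu$. So for every $\bm t$,
\[
\|\bm z_k\|_2\le\|\bm\Pi\bm B\bm t\|_2+\|\bm\Pi\bm B(\bm e_k-\bm t)\|_2\le C\sqrt\nu\,\|\bm t\|_2+\|\bm B(\bm e_k-\bm t)\|_2 .
\]
Therefore $\|\bm z_k\|_2^2\le CKr^2h_k$, and \eqref{step2} gives \eqref{lev}.
\end{proof}

Suppose now that the density is bounded below only within $c_0$ of each modeled quantile, and that $\sqrt Kr=\lambda\sqrt s\le c$. Lemma \ref{lemEmp} is unaffected, since it compares only levels at distance at most $1/n\le c_0c_1$. The constant $\Omega$ entered only through \eqref{apriori} and \eqref{zsmall}. Take $T=1$ and bound each nonnegative term by $K$ times its average. The three quantities in those displays are then at most $C\sqrt Kr$, which is enough for the same proof.

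\subsection{Proof of Corollary \ref{cor}}
\begin{proof}
By \eqref{lev}, $d_k^2\le C(r^2+\nu h_k)$, and $\nu h_k\le Kr^2$ always. We may assume $K\ge2$. Let $\alpha=1$ in the first case and $\alpha=2$ in the second. Put $\eta=r^{2/(2\alpha+1)}\le1$ and $m=\lceil K\eta\rceil$. Choose a block $\mathcal I$ of $m$ consecutive indices containing $k$. Its levels are within $(m-1)/(K-1)\le2\eta$ of $\tau_k$.

Let $\bm t$ be the local linear weights, that is, the projection of $\bm e_k$ onto the vectors that are affine on $\mathcal I$ and zero elsewhere. Then $\sum_lt_l=1$ and $\sum_lt_l(\tau_l-\tau_k)=0$. The leverage formula for simple regression gives
\[
\|\bm t\|_2^2\le\frac1m+\frac{3(m-1)}{m(m+1)}\le\frac4m,
\]
and so $\|\bm t\|_1\le2$.

On $[\tau_1,\tau_K]$ the conditional quantile function is Lipschitz with constant $1/c_1$. Under Condition \ref{cSmooth} its second derivative, $-f'/f^3$, is bounded by $c_2/c_1^3$. In either case $|\bm x^\top(\bm\beta_k^*-\sum_lt_l\bm\beta_l^*)|\le C\eta^\alpha$ almost surely. Condition \ref{cX} then gives $\|\bm B(\bm e_k-\bm t)\|_2\le C\eta^\alpha$. By \eqref{var},
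\[
\nu h_k\le4r^2/\eta+C\eta^{2\alpha}\le Cr^{4\alpha/(2\alpha+1)},
\]
which proves the first two cases.

Under \eqref{locScale}, the rows of $\bm B$ lie in the span of $\bm1$ and $\bm q$, where $q_l$ is the $\tau_l$-quantile of $\epsilon$. Let $\bm t$ be the projection of $\bm e_k$ onto this span. Then \eqref{var} gives
\[
h_k\le\frac1K+\frac{(q_k-\bar q)^2}{\sum_l(q_l-\bar q)^2},
\]
where $\bar q$ is the mean of the $q_l$. By Condition \ref{cDens}, $(\bm x^\top\bm\zeta^*)|q_l-q_{l'}|/|\tau_l-\tau_{l'}|$ lies in $[1/\bar f,1/c_1]$ for $l\ne l'$. Writing the denominator in terms of pairwise differences, we see that the last fraction is at most $(\bar f/c_1)^2(\tau_K-\tau_1)^2/\sum_l(\tau_l-\bar\tau)^2\le C/K$.
\end{proof}

\subsection{Proof of Theorem \ref{thmLower}}
\begin{proof}
All constants in this proof are absolute, and $D=1$. We treat $\mu\ge C_0\mu_0$ for a large constant $C_0$, then $\mu\le c_3\mu_0$ for a small constant $c_3<1$, and finally the values in between.

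\medskip\noindent\emph{Case 1: $\mu\ge C_0\mu_0$.} Let $\bm\theta\in\Real^p$ equal $s^{-1/2}$ on $\cS$ and zero elsewhere. Let $\bm\xi\in\{-1,1\}^p$ and $\chi\in\{-1,1\}$ consist of independent random signs, and take
\[
(x_1,\ldots,x_p)^\top=(\bm I_p-\bm\theta\bm\theta^\top)\bm\xi+\chi\bm\theta .
\]
Then $\|\bm x\|_\infty\le3$, $E\bm x\bm x^\top=\bm I_{p+1}$ and $\sum_j\theta_jx_j=\chi$. Also $E(\bm x^\top\bm u)^4\le3\|\bm u\|_2^4$, so H\"older's inequality gives Condition \ref{cX} with $b_0=3^{-1/2}$. We use two responses with this design.

The first is $t\chi$ plus an independent standard normal error, where $r_0\le t\le1$. All slope vectors equal $t\bm\theta$, so $a_j^*=t/\sqrt s$ on $\cS$. Compare the objective at $\hb$ with its value at the true intercepts and zero slopes. By \eqref{low} and \eqref{up}, $\mu\sum_{j\ge1}a_j\le Ct^2+C\mu_0A$. For large $C_0$ this gives $\mu\sum_{j\ge1}a_j\le C_2t^2$, with $C_2\ge1$ independent of $C_0$. Choose $t=\min(r,1)/(2C_2)$, which is at least $r_0$ when $C_0$ is large and $r_0$ is small. Then $\sum_{j\in\cS}a_j\le t\sqrt s/2$, and
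\begin{equation}\label{first}
\max_kd_k\ge(\av d_k^2)^{1/2}\ge s^{-1/2}\sum_{j\in\cS}(a_j^*-a_j)\ge t/2\ge c\min(r,1).
\end{equation}

The second response is used when $r$ is below a small constant. Define $\eta$ by $\eta^\alpha=\min(\sqrt Kr,r^{2\alpha/(2\alpha+1)})$, so that $\eta\le0.05$. Fix any $k$, let $\Phi$ be the standard normal distribution function, and put
\[
g(\tau)=\eta^\alpha\left\{1-(\tau-\tau_k)^2/\eta^2\right\}_+^3,\qquad y=\Phi^{-1}(U)+\chi g(U),
\]
where $U$ is uniform on $(0,1)$ and independent of $\bm x$. Since $|g'|\le2$ and $(\Phi^{-1})'\ge\sqrt{2\pi}$, the function $q=\Phi^{-1}+\chi g$ has $q'\ge1/2$. It is therefore the conditional quantile function, and the slopes at quantile $l$ are $g(\tau_l)\bm\theta$. The derivative $q'$ is bounded on $[0.01,0.99]$, and $q=\Phi^{-1}$ outside $[0.05,0.95]$. So Condition \ref{cDens} holds. If $\alpha=2$, then $g''$ is bounded and $f'=-q''/(q')^3$ is bounded, which is Condition \ref{cSmooth}.

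At most $1+3\eta K$ levels lie in the support of $g$. Hence
\[
\sum_{j\in\cS}a_j^{*2}=\frac1K\sum_lg(\tau_l)^2\le\eta^{2\alpha}(1/K+3\eta)\le4r^2 .
\]
By \eqref{stack}, $\sum_{j\in\cS}a_j^2\le Cr^2=Cs\mu^2$, so at least half of the $j\in\cS$ have $a_j\le C\mu$. It follows that $\hat\omega_k\ge c\,g(\tau_k)=c\eta^\alpha$, and \eqref{two} gives $d_k\ge c_4\eta^\alpha-r$ for a constant $c_4>0$. If $c_4\eta^\alpha\ge2r$, this proves the claim, because $r\ge r_0$. If $c_4\eta^\alpha<2r$, or if $r$ is not small, the claim follows from \eqref{first}.

\medskip\noindent\emph{Case 2: $\mu\le c_3\mu_0$.} Here the estimator fits outliers and its error can be made arbitrarily large. The construction is an elementary relative of the inclusions for random polytopes in \citet{litvak}.

Let the predictors be independent random signs. Let $y_i=\epsilon_i+\Theta o_i$, where $\epsilon_i$ is standard normal, $o_i$ is Bernoulli with mean $0.05$, and all variables are independent. The true slopes are zero. Since $0.1\le\tau_k\le0.9$, the true intercepts are bounded and Conditions \ref{cDens}--\ref{cSmooth} hold, uniformly in $\Theta>0$.

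Let $O=\{i:o_i=1\}$. With probability close to one, $|O|\ge0.04n$. Condition on such an $O$, and define
\[
J=\Big\{j\ge1:\sum_{i\in O}x_{ij}\ge c_5\sqrt{n\log p}\Big\}.
\]
For small $c_5$, each $j$ belongs to $J$ with probability at least $p^{-1/4}$. To see this, split $O$ into $\lfloor(\log p)/10\rfloor$ nearly equal blocks, which is possible by \eqref{logs}. By the Paley--Zygmund inequality, each block sum is at least half the square root of the block size with probability at least $3/32$, independently across blocks. The columns are independent, so $|J|\ge p^{3/4}/2\ge n^{3/2}/2$ with probability close to one.

Given $O$ and $J$, the columns in $J$ are independent and identically distributed. By symmetry, the conditional mean of $x_{ij}$ is $\gamma o_i$, where $\gamma\ge c_5\sqrt{\log p/n}\ge c\mu_0$. Let $\bm b$ have entries $1/(\gamma|J|)$ on $J$ and zero elsewhere. Then
\[
\mu\|\bm b\|_1=\mu/\gamma\le Cc_3,\qquad E\{(\bm x_i^\top\bm b-o_i)^2\mid O,J\}\le\frac1{\gamma^2|J|}\le Cn^{-1/2}.
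\]
For small $c_3$, Markov's inequality gives an event of probability at least $3/4$, not depending on $\Theta$, on which $|O|\ge0.04n$ and
\[
\frac1n\sum_i|\bm x_i^\top\bm b-o_i|+\mu\|\bm b\|_1\le0.01 .
\]
On this event divide \eqref{obj} by $K\Theta$ and let $\Theta\to\infty$. At $\bm\beta_1=\cdots=\bm\beta_K=\Theta\bm b$ the limit is at most $0.01$. On any bounded set of coefficients the limit is uniform and equals $(\av\tau_k)|O|/n\ge0.02$. So all minimizers eventually leave every bounded set. For a sufficiently large nonrandom $\Theta$, every minimizer has $\max_kd_k\ge1$ with probability at least $1/2$.

\medskip\noindent\emph{Case 3: $c_3\mu_0<\mu<C_0\mu_0$.} Put $\sigma=c_3/C_0<1$. Take the distribution that Case 1 supplies for the tuning parameter $\lambda/\sigma$, and multiply its predictors $x_1,\ldots,x_p$ by $\sigma$. The conditions still hold with absolute constants. Minimizing \eqref{obj} for the new data is the same as minimizing it for the old data with $\lambda/\sigma$ and then dividing the slopes by $\sigma$. The true slopes are divided by $\sigma$ as well, so the errors do not decrease.

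Only Case 2 used $p\ge n^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thmNew}}
\begin{proof}
The function $\|\cdot\|_\Psi$ is a norm because it is the gauge of the symmetric convex body $\{\bm a:\av\Psi(a_k)\le\sqrt2\}$. Jensen's inequality and $\Psi(t)\le1+|t|$ give
\begin{equation}\label{equiv}
\av|a_k|\le\|\bm a\|_\Psi\le3\av|a_k| .
\end{equation}
Let $\bm g$ be a subgradient of $K\|\cdot\|_\Psi$ at $\bm a$. We claim that
\begin{equation}\label{subg}
|g_k|\le3,\qquad \av g_ka_k=\|\bm a\|_\Psi,\qquad g_ka_k\ge|a_k|-\|\bm a\|_\Psi .
\end{equation}
The first property follows from \eqref{equiv}, and the second from homogeneity. The third is trivial at $\bm a=\bm0$. Otherwise put $t_k=a_k/\|\bm a\|_\Psi$. Implicit differentiation gives $g_k=\Psi'(t_k)/\varrho$, where $\varrho=K^{-1}\sum_lt_l\Psi'(t_l)$. Now $t\Psi'(t)=\Psi(t)-1/\Psi(t)$, so Jensen's inequality gives $0<\varrho\le\sqrt2-1/\sqrt2<1$. Also $t\Psi'(t)\ge(|t|-1)_+$. Together these prove the third property.

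The optimality condition for \eqref{obj2} provides such subgradients $\bm g^j$ at $\hb^j$, $j\ge1$, for which $-\mu\bm g_k$ is a subgradient of $L_k$ at $\hb_k$. Here $g_{k0}=0$. Hence $M_k(\hD_k)\le-\mu\bm g_k^\top\hD_k$. Writing $V_k=\sum_{j\in\cS^c}g_{kj}\hat\beta_{kj}$, we get
\[
M_k(\hD_k)+\mu V_k\le3rd_k .
\]
On the event of Lemma \ref{lemEmp}, apply \eqref{low} and \eqref{elem}. When $\mu/\mu_0$ is large and $r$ is small, this gives
\begin{equation}\label{last}
\tfrac14c_*\phi(d_k)+\mu V_k\le\tfrac12\mu m_k+Cr^2\qquad\text{for every }k.
\end{equation}
Let $A_\Psi=\sum_{j\in\cS^c}\|\hb^j\|_\Psi$. By \eqref{equiv} and \eqref{subg}, $\av m_k\le A_\Psi=\av V_k$. Averaging \eqref{last} therefore gives $\mu A_\Psi\le Cr^2$. The third property in \eqref{subg} gives $V_k\ge m_k-A_\Psi$. Substituting this into \eqref{last} yields $\phi(d_k)\le Cr^2<1$, and so $d_k\le Cr$ for every $k$.
\end{proof}

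\end{document}
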